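# Identifiability of the Disparity Reduction under Common Support Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition measures how much a health disparity would shrink if a mediator had the same distribution in the disadvantaged group as in the advantaged one. Under strict positivity, a polynomial-time algorithm decides from the causal graph whether such an effect is identifiable. Disparity studies instead assume *common support*: values of a variable that occur in one group are possible in the other, given certain covariates. We prove that identifiability from a graph and a list of such statements is undecidable, when statements may run in either direction between the groups and the sizes of the state spaces are not bounded in advance. This holds with two groups, one binary mediator, no hidden variables, and statements that each concern one variable given earlier ones. It persists when every statement carries an explicit, instance-dependent bound on a density ratio. Hence no effective calculus for identification over finite state spaces is both sound and complete. We also give an instance that is identifiable over finite state spaces but not over countable ones. If only assumptions of the form $0<P(R=1\mid\mathbf A)<1$ are allowed, where $R$ is the group, the problem is still PSPACE-hard.

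## 1 Introduction

A health disparity is a gap in outcomes between a socially advantaged and a disadvantaged group. One way to choose a target for policy is to compute how much of the gap would close if a mediator, such as income or insurance, were equalized. Sun, Zheng and Weinstein (2023) call this quantity the *adjusted effect* and give a procedure for finding an admissible covariate set that identifies it.

An admissible set removes confounding. The resulting formula also evaluates the outcome regression of the disadvantaged group at mediator values drawn from the advantaged group, so those values must occur there. Assuming that every configuration of every variable has positive probability would settle this, but eligibility rules and segregation make that implausible. The literature therefore states *common support* conditions (Jackson, 2021). Conditions on some variables can imply conditions on others through mechanisms that the groups share. This raises a basic question: *given a causal graph and the common support statements that one is willing to assume, can one tell whether the adjusted effect is identifiable?*

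Under strict positivity the answer is yes. The do-calculus is complete, and identifiability is decidable in polynomial time even with hidden variables (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). We show that under common support the answer is no.

**Our Contributions.** From a finite presentation of a group and a word $\omega$, we construct a causal graph without hidden variables and a list of common support statements. The adjusted effect is identifiable over finite state spaces exactly when $\omega$ is trivial in every finite quotient. It is identifiable over countable state spaces exactly when $\omega$ is trivial in the group itself (Theorem 5.1). Both word problems are undecidable.

The empty set is admissible in every one of these graphs, so confounding plays no part. All but twelve of the statements express *group overlap*, meaning that a set of variables has the same support in both groups. Statements in both directions between the groups are used.

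Over finite state spaces, it follows that no effective calculus is sound and complete, and that the size of the smallest counterexample to identifiability has no computable bound. With group overlap alone we prove PSPACE-hardness (Theorem 6.1). These results also hold for the ordinary causal effect $\mathbb E[Y\mid do(m)]$.

**Organization.** Sec. 2 reviews related work and Sec. 3 gives background. Sec. 4 defines the problem. Sec. 5 proves undecidability, and Sec. 6 treats group overlap. Sec. 7 concludes. Full proofs are in Appendix A.

## 2 Related Work

Effects defined by a random draw of the mediator were developed by VanderWeele et al. (2014) and, for disparities, by Jackson and VanderWeele (2018). Jackson (2021) lets the draw depend on *allowable* covariates and gives the corresponding support condition, which is the form we use. Chatton et al. (2026) discuss conditions of this form and how to diagnose them in data. These works give sufficient conditions for particular formulas.

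The role of positivity in graphical identification has been examined more recently. Kivva et al. (2022) showed that it cannot be ignored in completeness proofs. Hwang et al. (2024) derive positivity conditions that suffice for identification. Chen and Darwiche (2024) define *constrained identifiability*, whose input includes constraints $P(\mathbf S\mid\mathbf Z)>0$, and give necessary conditions and reductions for it.

The closest undecidability results lie outside causal inference. Herrmann (1995) proved that implication between embedded multivalued dependencies is undecidable. If the two groups have the same distribution, a common support statement is such a dependency. Undecidability for statements that disregard the causal order is therefore close to his theorem, and we do not claim it. Li (2023) and Kühne and Yashfe (2022) proved undecidability for implication between conditional independences, also through word problems.

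Gogacz and Marcinkowski (2015) proved that it is undecidable whether some conjunctive queries determine another. We borrow the idea behind their "spiders": a label is stored as a pattern of two colours, and is changed by recolouring all but a few coordinates. Their reduction does not carry over directly. A causal mechanism must return a value for every input, and group overlap on a set implies group overlap on each subset.

**In contrast** to these results, ours concerns identification on a single causal graph, and every assumption is about one variable given variables that precede it in one causal order. We know of no earlier undecidability theorem for this problem.

## 3 Preliminary

**Structural Causal Model.** Let $G$ be a directed acyclic graph on $\mathbf O\cup\{R\}$, where the root $R\in\{0,1\}$ is the group. All variables are observed and have independent exogenous noises. A *model* gives each $V\in\mathbf O$ a finite or countable state space and a mechanism $p_V(v\mid \mathrm{pa}_V,r)$. The mechanism may depend on $r$ only if $R\to V$. The distribution in group $r$ is

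$$P_r(\mathbf o)=\prod_{V\in\mathbf O}p_V(v\mid \mathrm{pa}_V,r).\tag{1}$$

The intervention $do(m)$ replaces the mechanism of $M$ by a point mass.

We use one consequence of (1) throughout. Take a subset of $\mathbf O$ that contains the parents in $\mathbf O$ of its members. A configuration of that subset has positive probability in group $r$ if and only if each of its factors in (1) is positive.

**Word Problems.** We use the following facts about finitely presented groups.

**Proposition 3.1.**

1. No algorithm decides, given a finite presentation and a word, whether the word is trivial in every finite quotient (Slobodskoi, 1981; see Bridson and Wilton, 2015, Section 2).
2. No algorithm decides whether the word is trivial in the presented group (Novikov, 1955; Boone, 1959).
3. The group $\langle g_0,\dots,g_3\mid g_i^{-1}g_{i+1}g_i=g_{i+1}^2,\ i\in\mathbb Z_4\rangle$ is infinite and has no nontrivial finite quotient (Higman, 1951).

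**String Rewriting.** A rule $ab\leftrightarrow cd$ allows two adjacent letters $ab$ of a word to be replaced by $cd$, and conversely.

**Proposition 3.2** (Bauer and Otto, 1984; see Wrochna, 2018). Given finitely many such rules and two words of equal length, it is PSPACE-hard to decide whether one word can be rewritten into the other.

## 4 Adjusted Effect and Common Support

**Problem Setup.** Let $R=1$ denote the advantaged group, $M$ a mediator, and $Y\in[0,1]$ the outcome. The adjusted effect of Sun et al. (2023) is

$$\delta_M=\sum_m P_1(m)\,\mathbb E_0[Y\mid do(m)]-\mathbb E_0[Y].$$

Their unadjusted effect is $\mathbb E_1[Y]-\mathbb E_0[Y]-\delta_M$, so the two are identifiable together. Fix a topological order of $\mathbf O$.

**Definition 4.1 (Common Support).** Let $\mathbf A$ and $\mathbf B$ be disjoint sets of variables that precede $V$. The statement $\mathrm{CS}_r(V\mid\mathbf A;\mathbf B)$ says that

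$$P_r(v\mid\mathbf a,\mathbf b)>0\quad\text{whenever}\quad P_r(\mathbf a,\mathbf b)>0\ \text{ and }\ P_{1-r}(v,\mathbf a)>0 .$$

Its *$\varepsilon$-strict* version says that $P_r(v\mid\mathbf a,\mathbf b)\ge\varepsilon P_{1-r}(v\mid\mathbf a)$ whenever both sides are defined.

This is the condition for giving group $r$ the other group's distribution of $V$ within levels of $\mathbf A$, while adjusting for $\mathbf B$. For example, the formula of Sun et al. with admissible set $\mathbf B_M$ uses $\mathrm{CS}_0(M\mid\emptyset;\mathbf B_M)$.

*Group overlap* on $\mathbf A$, written $\mathrm{Ov}(\mathbf A)$, says that $\mathbf A$ has the same support under $P_0$ and $P_1$. Equivalently, $0<P(R=1\mid\mathbf A)<1$. If $\mathbf A$ consists of $V_1,\dots,V_k$ in order, induction on $i$ shows that $\mathrm{Ov}(\mathbf A)$ is equivalent to the statements

$$\mathrm{CS}_r(V_i\mid V_1,\dots,V_{i-1};\emptyset),\qquad i\le k,\quad r\in\{0,1\}.$$

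We treat $\mathrm{Ov}(\mathbf A)$ as shorthand for this list.

**Definition 4.2 (Identifiability).** An *instance* consists of $G$, an order, the variables $M$ and $Y$, and a finite list $\Sigma$ of common support statements. The effect $\delta_M$ is *identifiable over finite state spaces* if any two finite models that satisfy $\Sigma$ and have the same $P_0$ and $P_1$ have the same $\delta_M$. Identifiability over countable state spaces is defined likewise.

**Example 4.1.** Suppose family background $X$ determines schooling $S_1$ and region $S_2$. Income $K_1$ depends on $(S_1,R)$, and job type $K_2$ depends on $(S_2,R)$. Insurance $M$ depends on $(K_1,K_2)$ by a rule common to both groups, and $Y$ depends on $(M,R)$.

Overlap on $K_1$ and on $K_2$ separately does not identify $\delta_M$. Let $S_1=S_2$ be a fair bit, $K_1=S_1$, $K_2=S_2\oplus R$ and $M=K_1\oplus K_2$. Then $M=1$ never occurs in group 0.

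However, $\mathrm{Ov}(\{K_1,S_2\})$ and $\mathrm{Ov}(\{S_1,K_2\})$ do identify it. Start from values $(s_1,s_2,k_1,k_2)$ that occur in group 1. The first assumption gives a possible pair $(s_1',s_2)$ in which $s_1'$ can produce $k_1$ in group 0. The second then gives a possible pair $(s_1',s_2')$ in which $s_2'$ can produce $k_2$ in group 0. So $(k_1,k_2)$ occurs in group 0.

Each assumption here moves one coordinate from one group to the other while holding the second coordinate fixed. We will build a computation from such moves.

## 5 Identifiability

We first put presentations in a normal form. A *table* consists of:

- a finite set $\Lambda$ of letters, with a distinguished letter $e$ and an involution $a\mapsto\bar a$ that fixes $e$;
- a set $\mathcal T$ of triples $(a,b,c)$ with $b\ne e$ and $a\neq c$, which includes $(e,a,a)$ and $(a,\bar a,e)$ for every $a\ne e$.

A table presents the group $\Gamma$ generated by $\Lambda$ subject to $e=1$ and $ab=c$ for all $(a,b,c)\in\mathcal T$.

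Any presentation and word can be converted in polynomial time to a table and a letter $\omega\ne e$. Start with $e$, the generators and their formal inverses. Pad each relator, and the word, with a cancelling pair so that it has length at least two. For each such string $s_1\cdots s_k$, add new letters $q_1,\dots,q_k$ with formal inverses, and the triples $(q_{i-1},s_i,q_i)$, where $q_0=e$. For a relator use $e$ in place of $q_k$, and for the word put $\omega=q_k$. Finally add the required triples. The group is unchanged.

**The graph.** Define the set of *coordinates*

$$\mathcal L=(\Lambda\setminus\{e\})\cup\{t',t'':t\in\mathcal T\},\qquad n=|\mathcal L|\ge5 .$$

Let $j$ range over $\mathbb Z_4$ and $\ell$ over $\mathcal L$. Write $\mathbf S_j=(S_{j\ell})_\ell$ and $\mathbf K_j=(K_{j\ell})_\ell$, and let $\mathbf H$ consist of all the $K_{j\ell}$ and $Z_j$. The $8n+12$ variables, in causal order, are as follows.

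| Variable | Parents |
|---|---|
| $X_j$, $S_{j\ell}$ | none |
| $K_{j\ell}$ | $S_{j\ell},R$ |
| $Z_j$ | $X_j,X_{j+1},\mathbf S_j$ |
| $T$ | $X_0,R$ |
| $W$ | $X_0,\dots,X_3,\mathbf H$ |
| $M$ | $T,W$ |
| $Y$ | $M,R$ |

The empty set is admissible given $R$. If $\mathrm{Ov}(\{M\})$ holds, then

$$\delta_M=\sum_mP_1(m)\,\mathbb E_0[Y\mid m]-\mathbb E_0[Y].\tag{2}$$

**States and flips.** Put $r_j=1$ for even $j$ and $r_j=0$ for odd $j$. A *state of type $j$* is a vector in $\{0,1\}^{\mathcal L}$. For $|L|\le2$, let $(+,L)$ be the state equal to $r_j$ outside $L$ and to $1-r_j$ on $L$. Let $(-,L)$ be its complement. Since $n\ge5$, these states are all distinct.

For $|J|\le2$, the *flip along $J$* applies to states that are constant outside $J$, and complements every coordinate outside $J$. It exchanges

$$(+,L)\ \longleftrightarrow\ (-,J\setminus L),\qquad L\subseteq J.$$

Put $\langle e\rangle=\emptyset$ and $\langle a\rangle=\{a\}$ for $a\neq e$. The letter $a$ is encoded by the state $(+,\langle a\rangle)$. For $t=(a,b,c)\in\mathcal T$, define

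$$J_1(t)=\langle a\rangle\cup\{t'\},\quad J_2(t)=\langle c\rangle\cup\{t'\},\quad J_3(t)=\langle b\rangle\cup\{t''\},\quad J_4(t)=\{t''\}.$$

These sets are distinct, and flips along them give the chains

$$(+,\langle a\rangle)\overset{J_1}{\longleftrightarrow}(-,\{t'\})\overset{J_2}{\longleftrightarrow}(+,\langle c\rangle),\qquad (+,\langle b\rangle)\overset{J_3}{\longleftrightarrow}(-,\{t''\})\overset{J_4}{\longleftrightarrow}(+,\emptyset).\tag{3}$$

**The assumptions.** Let

$$\Phi_j(J)=\{Z_j\}\cup\{S_{j\ell}:\ell\in J\}\cup\{K_{j\ell}:\ell\notin J\},\qquad t_\omega=(e,\omega,\omega).$$

The list $\Sigma$ contains the following statements, for all $j\in\mathbb Z_4$ and $t\in\mathcal T$.

- **(O1)** $\mathrm{Ov}(\{X_j,X_{j+1}\}\cup\Phi_j(J))$ for $J=J_1(t)$ and for $J=J_4(t)$.
- **(O2)** $\mathrm{Ov}(\{X_j,X_{j+2}\}\cup\Phi_j(J_2(t))\cup\Phi_{j+1}(J_3(t)))$.
- **(O3)** $\mathrm{Ov}(\{T,X_1\}\cup\Phi_0(J_3(t_\omega)))$.
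- **(O4)** $\mathrm{Ov}(\{X_j,W\}\cup\mathbf H)$.
- **(C1)** $\mathrm{CS}_{1-r_j}(Z_j\mid\mathbf K_j;X_j,X_{j+1})$.
- **(C2)** $\mathrm{CS}_{r_j}(W\mid X_j,\mathbf H;X_{j+1})$ and $\mathrm{CS}_{r_j}(W\mid X_{j+1},\mathbf H;X_j)$.

Only the twelve statements (C1) and (C2) go beyond group overlap. Our first lemma extracts actions of $\Gamma$ from an arbitrary model of $\Sigma$.

**Lemma 5.1.** Consider a finite or countable model that satisfies $\Sigma$. If $\mathrm{Ov}(\{M\})$ fails, then $\Gamma$ has an action in which $\omega$ moves some point. If every variable has at most $k$ states, the action is on at most $4k$ points.

*Proof-sketch.* Fix a configuration that occurs in one group. Regard values of the $X_j$ as vertices, and a value of $\mathbf S_j$ that can reproduce the fixed value of $Z_j$ as an edge. The state of the edge records the groups in which its coordinates can reproduce the fixed values of $\mathbf K_j$. By (O1) and (O2), a path labelled $ab$ can be replaced by one labelled $ce$. Hence $\Gamma$ acts on the components formed by the edges labelled $e$. By (C2), the fixed value of $W$ is possible throughout one component. By (O3), the fixed value of $T$ is possible in the other group after moving that component by $\omega^{\pm1}$. If $\omega$ acts trivially, the two values occur together. ∎

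The next two lemmas go in the opposite direction.

**Lemma 5.2.** Let $Q$ be a quotient of $\Gamma$ in which $\omega\ne1$. Then there are two models of $\Sigma$, with binary $M$ and $Y$, that have the same $P_0$ and $P_1$ but different $\delta_M$. They are finite if $Q$ is finite. For any $\eta>0$, the two values of $\delta_M$ can be made to differ by more than $1-\eta$.

**Lemma 5.3.** There is an absolute constant $C$ with the following property. If $Q$ is finite, two models with the same $P_0$ and $P_1$ and different $\delta_M$, again with binary $M$ and $Y$, can be chosen to satisfy the $2^{-Cn}$-strict version of every statement in $\Sigma$.

*Proof-sketch.* Let the $X_j$ take values in $Q$. States that encode elements of $Q$ give edges that multiply by those elements. All other values of $\mathbf S_j$ give edges between all pairs of vertices, and these absorb the unintended consequences of the overlap assumptions. The variable $T$ differs between the groups by a factor $\omega$, so the event $W=T$ occurs in group 1 only. Weights that decay geometrically with word length make the density ratios bounded independently of $|Q|$. ∎

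We combine the lemmas in the following theorem.

**Theorem 5.1 (Main Theorem).** From a finite presentation of a group and a word $\omega$, one can compute in polynomial time an instance with two groups, one mediator and no hidden variables, such that:

1. $\delta_M$ is identifiable over finite state spaces if and only if $\omega$ is trivial in every finite quotient.
2. The same equivalence holds under the $\varepsilon$-strict version of $\Sigma$, for any $0<\varepsilon\le2^{-Cn}$, where the instance has $8n+12$ variables besides $R$.
3. $\delta_M$ is identifiable over countable state spaces if and only if $\omega$ is trivial in the group.

The equivalences remain true if $M$ and $Y$ are required to be binary. They also hold for the effects $\mathbb E[Y\mid do(m)]$, with $m$ in the support of $M$ and both groups having positive probability.

*Proof.* An action on a finite set factors through a finite quotient. So in each case, triviality of $\omega$ gives $\mathrm{Ov}(\{M\})$ by Lemma 5.1. Then (2) identifies $\delta_M$, and $\sum_rP(R=r)\,\mathbb E_r[Y\mid m]$ identifies $\mathbb E[Y\mid do(m)]$. Lemmas 5.2 and 5.3 give the converses. The two models constructed there differ in $\mathbb E_0[Y\mid do(M=1)]$ and agree in group 1, so they also differ in $\mathbb E[Y\mid do(M=1)]$. ∎

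**Corollary 5.1.**

1. Identifiability of $\delta_M$ is undecidable in each of the three settings of Theorem 5.1.
2. The instances that are identifiable over finite state spaces are not recursively enumerable. Hence no proof system with mechanically checkable proofs is sound and complete for them.
3. No computable function of an instance bounds the number of states per variable needed to witness non-identifiability over finite state spaces.
4. There is an explicit instance that is identifiable over finite state spaces and not over countable ones.

*Proof.* Part 1 follows from Proposition 3.1.

For part 2, the words that are nontrivial in some finite quotient can be enumerated by trying all homomorphisms to symmetric groups. If the identifiable instances could also be enumerated, Proposition 3.1(1) would fail.

For part 3, suppose that $k$ is a computable bound. By (2), a witness to non-identifiability violates $\mathrm{Ov}(\{M\})$. By Lemma 5.1, it would then suffice to examine the actions on at most $4k$ points. This again contradicts Proposition 3.1(1).

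For part 4, take Higman's group and $\omega=g_0$. This element is nontrivial, because $g_0=1$ would force all four generators to be trivial. ∎

*Remark.* The theorem concerns the question that the do-calculus answers under strict positivity: whether the assumptions alone guarantee identification. If finite state spaces are prescribed for all variables, identifiability is a first-order sentence over the reals and is decidable. If $P_0$ and $P_1$ are known exactly, one can simply inspect the support of $M$ in our instances.

## 6 Complexity under Group Overlap

The construction above uses the twelve conditional statements to connect values over unboundedly long paths. Without them, flips can still simulate a computation on a bounded tape.

**Theorem 6.1.** Deciding whether $\delta_M$ is identifiable over finite state spaces is PSPACE-hard, even with two groups, one binary mediator, no hidden variables, and only assumptions of the form $\mathrm{Ov}(\mathbf A)$.

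*Proof-sketch.* Extend Example 4.1 to many coordinates. Each assumption permits a set of coordinates to be complemented when they agree. The effect is identifiable exactly when such moves lead from the all-ones vector to the all-zeros vector. This reachability problem simulates the rewriting problem of Proposition 3.2. ∎

*Remark.* In the notation of Chen and Darwiche (2024), $\mathrm{Ov}(\mathbf A)$ is the constraint $P(R\mid\mathbf A)>0$. Add the constraint $P(M)>0$ and take the effect of $M$ on $Y$ as the query. The same proof shows that their constrained identifiability problem is PSPACE-hard, already without hidden variables. If $R$ has more than two values, apply the identification argument to each pair of them.

## 7 Conclusion

Identifying a disparity reduction requires both control of confounding and adequate support. Under strict positivity, the first requirement has a complete algorithmic theory. We have shown that the second has none for general lists of common support statements over state spaces of unrestricted size. A complete method must therefore restrict the statements it accepts, bound the state spaces, or use the distribution itself.

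Our instances are designed for the reduction, and they do not show that a typical study is hard to analyze. We leave open whether the problem is decidable when only group overlap is assumed, and whether it is decidable when all statements have the form $\mathrm{CS}_0$.

## A Theoretical Analysis

We call a configuration *possible* in group $r$ if it has positive probability under $P_r$.

### Proof of Lemma 5.1

Suppose the value $m$ of $M$ is possible in group $r^*$ but not in group $1-r^*$. Fix a full configuration with $M=m$ that is possible in group $r^*$. Denote its values of $X_0,K_{j\ell},Z_j,\mathbf H,T,W$ by $x^*,k_{j\ell},z_j,\mathbf h,\tau,w$.

Let $\mathcal V_j$ be the support of $X_j$, which is the same in both groups. We regard the four sets $\mathcal V_j$ as disjoint and call their elements *vertices*.

A value $s$ in the support of $S_{j\ell}$ *has colour $r$* if $p_{K_{j\ell}}(k_{j\ell}\mid s,r)>0$. It may have both colours or neither. Let $x\in\mathcal V_j$ and $y\in\mathcal V_{j+1}$, and let $\sigma$ be a state of type $j$. We write $x\xrightarrow{\sigma}y$ if there is a vector $\mathbf s$ such that

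$$s_\ell\text{ has colour }\sigma_\ell\text{ for every }\ell,\qquad p_{Z_j}(z_j\mid x,y,\mathbf s)>0 .$$

We call $\mathbf s$ a *witness* of this edge. For a letter $a$, an *$a$-edge* $x\xrightarrow{a}y$ is an edge with state $(+,\langle a\rangle)$.

**Step 1: edges can be flipped.** Let $x\xrightarrow{\sigma}y$ have witness $\mathbf s$, and suppose that $\sigma$ equals $r$ outside $J$. By (1), the values

$$X_j=x,\quad X_{j+1}=y,\quad \mathbf S_j=\mathbf s,\quad Z_j=z_j,\quad K_{j\ell}=k_{j\ell}\ \ (\ell\notin J)$$

are jointly possible in group $r$.

If $J$ is $J_1(t)$ or $J_4(t)$, then (O1) gives a configuration that is possible in group $1-r$ and has the same values on $\{X_j,X_{j+1}\}\cup\Phi_j(J)$. Its value of $\mathbf S_j$ agrees with $\mathbf s$ on $J$ and has colour $1-r$ outside $J$. It therefore witnesses an edge from $x$ to $y$ whose state is the flip of $\sigma$.

Now let $t=(a,b,c)$, and consider consecutive edges of types $j$ and $j+1$ with states $(-,\{t'\})$ and $(+,\langle b\rangle)$. Outside $J_2(t)$ and $J_3(t)$ respectively, both states equal $r_{j+1}=1-r_j$. The two edges involve different $\mathbf S$, $\mathbf K$ and $Z$ variables, so their values are jointly possible in group $r_{j+1}$. As before, (O2) gives a path with the same ends and with states $(+,\langle c\rangle)$ and $(-,\{t''\})$. Its middle vertex may be different. The same argument works in reverse.

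Together with (3), this shows that for all $(a,b,c)\in\mathcal T$ and all vertices $x,u$,

$$x\xrightarrow{a}\cdot\xrightarrow{b}u\quad\Longleftrightarrow\quad x\xrightarrow{c}\cdot\xrightarrow{e}u,\tag{4}$$

where a dot stands for some vertex.

**Step 2: edges exist.** By (O4), the value $\mathbf h$ is possible in both groups. In each group, $\mathbf K_j$, $X_j$ and $X_{j+1}$ are independent. So (C1) implies that $(x,y,\mathbf k_j,z_j)$ is possible in group $1-r_j$ for all $x\in\mathcal V_j$ and $y\in\mathcal V_{j+1}$. That is,

$$x\xrightarrow{(-,\emptyset)}y\qquad\text{for all }x\in\mathcal V_j,\ y\in\mathcal V_{j+1}.\tag{5}$$

By (O4) again, $(x,\mathbf k_j,z_j)$ and $(y,\mathbf k_j,z_j)$ are each possible in group $r_j$. Hence every vertex has an outgoing and an incoming $e$-edge. Applying (4) to the triples $(a,\bar a,e)$ shows that every vertex has an outgoing and an incoming $a$-edge for every letter $a$.

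**Step 3: the action.** Let $\sim$ be the equivalence relation on vertices generated by the $e$-edges. Write $[x]$ for the class of $x$.

Fix $a\ne e$ and a vertex $x$, and choose an edge $u\xrightarrow{\bar a}x$. If $x\xrightarrow{a}y$, then (4) for $(\bar a,a,e)$ gives $u\sim y$. So the class $[y]$ depends only on $x$ and $a$. Call it $\varphi_a(x)$.

If $x\xrightarrow{e}x'\xrightarrow{a}y'$, then (4) for $(e,a,a)$ gives $x\xrightarrow{a}\cdot\xrightarrow{e}y'$. Thus $\varphi_a(x)=\varphi_a(x')$, and $\varphi_a$ is a map on classes.

Let $\varphi_e$ be the identity. By (4), $\varphi_b\circ\varphi_a=\varphi_c$ for every $(a,b,c)\in\mathcal T$. In particular, $\varphi_{\bar a}$ is the inverse of $\varphi_a$. We obtain a right action of $\Gamma$ on the classes, of which there are at most $\sum_j|\mathcal V_j|$.

**Step 4: the value $w$ spreads along $e$-edges.** Call $x\in\mathcal V_j$ *marked* if $(X_j,\mathbf H,W)=(x,\mathbf h,w)$ is possible. By (O4), this does not depend on the group. The vertex $x^*$ is marked.

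Let $x\xrightarrow{e}y$ have type $j$. Choose any $e$-edge of type $j+2$, and use (5) to close the two edges into a four-cycle. The states of all four edges are constantly $r_j$. By (1), $(X_j,X_{j+1},\mathbf H)=(x,y,\mathbf h)$ is therefore possible in group $r_j$.

If either $x$ or $y$ is marked, (C2) shows that $(x,y,\mathbf h,w)$ is possible in group $r_j$, so both are marked. Hence every vertex in $[x^*]$ is marked.

**Step 5: $\omega$ moves a class.** We find $x'\in\mathcal V_0$ such that

$$p_T(\tau\mid x',1-r^*)>0\qquad\text{and}\qquad [x']=\varphi_\omega^{\pm1}([x^*]).$$

Recall that $r_0=1$.

- If $r^*=1$, choose $x^*\xrightarrow{\omega}y$. Its state equals 1 outside $J_3(t_\omega)$, and $T=\tau$ is possible at $x^*$ in group 1. As in Step 1, (O3) gives a vertex $x'$ with $p_T(\tau\mid x',0)>0$ and an edge from $x'$ to $y$ with state $(-,\{t_\omega''\})$. Flipping along $J_4(t_\omega)$ gives $x'\xrightarrow{e}y$. So $[x']=\varphi_\omega([x^*])$.
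- If $r^*=0$, choose $x^*\xrightarrow{e}y$ and flip along $J_4(t_\omega)$. The new state equals 0 outside $J_3(t_\omega)$. Now (O3) gives $x'$ with $p_T(\tau\mid x',1)>0$ and $x'\xrightarrow{\omega}y$. So $\varphi_\omega([x'])=[x^*]$.

Suppose that $\varphi_\omega$ is the identity. Then $x'$ is marked, so $(X_0,W)=(x',w)$ is possible in group $1-r^*$. Within a group, $T$ and $W$ are independent given $X_0$. Hence $(T,W)=(\tau,w)$ is possible in group $1-r^*$. The mechanism of $M$ is shared, so $m$ is possible in that group. This is a contradiction. ∎

### Proof of Lemma 5.2

We identify letters with their images in $Q$.

**Proper states.** For $t=(a,b,c)$, attach to each of its four sets a permutation of $Q$:

$$\pi_{J_1(t)}(g)=\pi_{J_4(t)}(g)=g,\qquad \pi_{J_2(t)}(g)=gb^{-1},\qquad \pi_{J_3(t)}(g)=b^{-1}g .$$

The following states are *proper*. Each has a *value* $\mu\in Q$, which is always the image of a letter.

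| State | Value |
|---|---|
| $(+,\langle a\rangle)$, for $a\in\Lambda$ | $a$ |
| $(-,\{t'\})$, for $t=(a,b,c)$ | $a$ |
| $(-,\{t''\})$ | $1$ |
| $(-,J)$, for $J=J_i(t)$ with two elements | $\pi_J(1)$ |

Note that $(-,\emptyset)$ is not proper. We claim the following for every $J=J_i(t)$.

> **(P)** The flip along $J$ maps proper states to proper states. If it maps a proper state $\sigma$ with sign $+$ to $\sigma'$, then $\mu(\sigma')=\pi_J(\mu(\sigma))$.

The flip applies exactly to the states $(\pm,L)$ with $L\subseteq J$. If $J$ has one element, the proper states of this form are the pair joined by $J$ in (3). If $J$ has two elements, they are that pair together with $(+,\emptyset)$ and $(-,J)$, which the flip exchanges. In each case the values are as claimed, because $cb^{-1}=a$ and $b^{-1}b=1$.

**The model.** We specify the support of each mechanism. Any probabilities with these supports will do.

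- Each $X_j$ has support $Q$.
- Each $S_{j\ell}$ has support $\{0,1,\dagger\}$. A value of $\mathbf S_j$ is *improper* unless it is a proper state of type $j$. In particular, it is improper if it contains $\dagger$.
- $K_{j\ell}=1$ if $S_{j\ell}=R$, and $K_{j\ell}=0$ otherwise.
- $Z_j=0$ is always allowed. $Z_j=1$ is allowed exactly when $\mathbf S_j$ is improper or $X_j^{-1}X_{j+1}=\mu(\mathbf S_j)$.
- $T=X_0$ in group 1, and $T=X_0\omega^{-1}$ in group 0.
- $W=\bot$ is always allowed. $W=g\in Q$ is allowed exactly when all entries of $\mathbf H$ equal 1 and $X_0=X_1=X_2=X_3=g$.
- $M=1$ if $W=T$, and $M=0$ otherwise.

**Verifying (O1)–(O3).** Take a configuration that is possible in group $r$. For each set $\Phi_j(J)$ in the statement, replace the value $\mathbf s$ of $\mathbf S_j$ by

$$s'_\ell=\begin{cases}s_\ell&\text{if }\ell\in J,\\ 1-r&\text{if }\ell\notin J\text{ and }s_\ell=r,\\ \dagger&\text{if }\ell\notin J\text{ and }s_\ell\ne r.\end{cases}\tag{6}$$

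In group $1-r$, the vector $\mathbf s'$ gives the same values to the $S$ and $K$ variables in $\Phi_j(J)$. Change the $X$ variables as follows.

- For (O1), change nothing.
- For (O2) with $t=(a,b,c)$, multiply $X_{j+1}$ on the right by $b$ if $r=r_{j+1}$, and by $b^{-1}$ otherwise.
- For (O3), multiply $X_0$ on the right by $\omega$ if $r=1$, and by $\omega^{-1}$ otherwise. This preserves the value of $T$.

In every case, and for each type $j$ involved, $X_j^{-1}X_{j+1}$ is transformed by $\pi_J$ if $r=r_j$, and by $\pi_J^{-1}$ otherwise.

It remains to check that the old value of $Z_j$ is still allowed. This is clear if that value is 0 or if $\mathbf s'$ is improper. If $\mathbf s'$ is proper, it contains no $\dagger$. Then $\mathbf s$ equals $r$ outside $J$ and is the flip of $\mathbf s'$. By (P), $\mathbf s$ is proper, and $\mu$ is transformed in the same way as $X_j^{-1}X_{j+1}$. So $Z_j=1$ is allowed after the change if it was allowed before.

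**Verifying (O4), (C1) and (C2).** For a binary vector $\mathbf k$, let $\mathbf s^r(\mathbf k)$ equal $r$ where $\mathbf k$ is 1, and $\dagger$ elsewhere. This vector produces $\mathbf k$ in group $r$. As a value of $\mathbf S_j$, it is improper unless $r=r_j$ and $\mathbf k$ is all ones. In that case it is $(+,\emptyset)$, with value 1.

Set all the $X$ variables equal to $x$ and use these vectors. This shows that every value $(x,\mathbf h)$ of $(X_j,\mathbf H)$ is possible in either group. It can be accompanied by $W=\bot$. It can be accompanied by $W=g$ exactly when $\mathbf h$ is all ones and $g=x$. This proves (O4).

In group $1-r_j$, the vector $\mathbf s^{1-r_j}(\mathbf k)$ is improper. So both values of $Z_j$ are possible with any $(\mathbf k,x_j,x_{j+1})$. This proves (C1).

For (C2), the value $\bot$ is always possible. If a value $g\in Q$ is required, then $\mathbf H$ is all ones and one of $X_j,X_{j+1}$ equals $g$. In group $r_j$ this forces $\mathbf S_j=(+,\emptyset)$, and hence $X_j=X_{j+1}=g$. The configuration in which all four $X$ variables equal $g$ then allows $W=g$.

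**Non-identifiability.** In group 0, $W\ne\bot$ implies $W=X_0\ne X_0\omega^{-1}=T$. Thus $P_0(M=1)=0$. In group 1, $M=1$ occurs when every $X_j$ is the identity, every $S_{j\ell}$ and $Z_j$ equals 1, and $W=X_0$.

Let $Y=1$ in group 1. In group 0, let $Y=0$ in the first model and $Y=M$ in the second. The two models have the same $P_0$ and $P_1$. Their adjusted effects are $0$ and $P_1(M=1)>0$. Putting almost all the mass of each mechanism on the configuration just described makes $P_1(M=1)>1-\eta$. ∎

### Proof of Lemma 5.3

We choose the probabilities in the preceding model. Let $N=|Q|$, let $|g|$ be the word length of $g$ in the letters, and put

$$\lambda=\frac1{2|\Lambda|},\qquad f(g)=\lambda^{|g|}+\frac1N .$$

Then $1/N\le f\le2$, $f(1)\ge1$ and $\sum_gf(g)\le3$. For every letter $b$,

$$f(b)\ge\lambda,\qquad f(gb)\ge\lambda f(g),\qquad f(bg)\ge\lambda f(g).$$

Let $F_{\mathbf s}$ be the indicator of $\mu(\mathbf s)$ if $\mathbf s$ is proper, and let $F_{\mathbf s}=f$ otherwise. In both cases $F_{\mathbf s}\le f/\lambda$, $F_{\mathbf s}\le2$ and $\sum_gF_{\mathbf s}(g)\le3$.

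Take all $X_j$ and $S_{j\ell}$ uniform, and set

$$p_{Z_j}(1\mid x,y,\mathbf s)=\tfrac14F_{\mathbf s}(x^{-1}y)\le\tfrac12 .$$

When $W$ has two allowed values, give each probability $\frac12$. The supports are those of Lemma 5.2, so only the density ratios need checking. Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors $2^{O(n)}$ that do not depend on $Q$.

For a statement $\mathrm{Ov}(\mathbf A)$, it suffices to show that $P_0(\mathbf a)\asymp P_1(\mathbf a)$ for all $\mathbf a$. The same comparison then holds for marginals and conditionals within $\mathbf A$.

**(O1)–(O3).** Restrict to the variables in the statement and their ancestors. The map on configurations used in the proof of Lemma 5.2 preserves the variables in the statement, and it is at most $9^n$-to-one. The roots are uniform, and the $K_{j\ell}$ and $T$ are deterministic.

There are at most two $Z$ factors. A factor for $Z_j=0$ is always at least $\frac12$. A factor for $Z_j=1$ is unchanged if $\mathbf s'$ is proper, and otherwise is at least $\lambda^2$ times its old value. Therefore $P_{1-r}(\mathbf a)\ge9^{-n}\lambda^4P_r(\mathbf a)$ for both values of $r$.

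**(O4).** Let $d$ be the number of $Z$ entries of $\mathbf h$ that equal 1. We claim that, in both groups,

$$P_r(X_j=x,\mathbf H=\mathbf h)\asymp N^{-1-\min(d,3)}.\tag{7}$$

For the upper bound, fix all the $\mathbf S_i$ and sum over the other three $X$ variables. If $d\le3$, the pairs $(X_i,X_{i+1})$ with $Z_i=1$ form a forest, and the sum of the product of their $F$ factors is at most $3^dN^{3-d}$. If $d=4$, bound one factor by 2 and use the case $d=3$. Each configuration of the $X$ variables has probability $N^{-4}$.

For the lower bound, use the vectors $\mathbf s^r(\mathbf k_i)$, each of which has $F(1)\ge1$. Keep the $N^{3-\min(d,3)}$ configurations in which $X_i=X_{i+1}$ whenever $Z_i=1$. This proves (7).

Adding $W=\bot$ changes the probability by a factor between $\frac12$ and 1. Adding $W=g$ gives probability zero unless $\mathbf h$ is all ones and $g=x$. In that case the probability is $\asymp N^{-4}$ in both groups.

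**(C1).** The value $Z_j=0$ has conditional probability at least $\frac12$. For the value 1, the improper vector $\mathbf s^{1-r_j}(\mathbf k)$ gives

$$P_{1-r_j}(Z_j=1\mid\mathbf k,x,y)\ge\frac{3^{-n}}{4N},\qquad\text{whereas}\qquad P_{r_j}(Z_j=1\mid\mathbf k)\le\frac3{4N}.$$

**(C2).** The value $\bot$ has conditional probability at least $\frac12$. For $g\in Q$, the only conditioning event in group $r_j$ that needs checking is that $X_j=X_{j+1}=g$ and $\mathbf H$ is all ones. By (7), this event has probability $\lesssim N^{-4}$. Its intersection with $W=g$ has probability $\gtrsim N^{-4}$. So the conditional probability is $\gtrsim1$. ∎

### Proof of Theorem 6.1

Let $\mathcal I$ be a family of subsets of a finite set of coordinates. A *move* complements a binary vector on a set $I\in\mathcal I$ on which the vector is constant. Moves are reversible. Write $\mathbf 0$ and $\mathbf 1$ for the constant vectors.

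**From reachability to identifiability.** Take a root $X$ and, for each coordinate $\ell$, the edges $X\to S_\ell\to K_\ell\leftarrow R$. Let $M$ have all the $K_\ell$ as parents, and let $Y$ have parents $M$ and $R$. For each $I\in\mathcal I$, assume

$$\mathrm{Ov}(\{K_\ell:\ell\in I\}\cup\{S_\ell:\ell\notin I\}).$$

We claim that $\delta_M$ is identifiable if and only if moves connect $\mathbf 1$ to $\mathbf 0$.

Suppose they do. Fix a value $\mathbf k$ that is possible in group $r$, and define colours as in the proof of Lemma 5.1. Call a binary vector $\sigma$ *realized* if some $\mathbf s$ in the support of $\mathbf S$ has $s_\ell$ of colour $\sigma_\ell$ for every $\ell$. The constant vector $r$ is realized. As in Step 1 of that proof, the assumption for $I$ shows that realized vectors are closed under the move on $I$. So the constant vector $1-r$ is realized, and $\mathbf k$ is possible in group $1-r$. This gives $\mathrm{Ov}(\{M\})$, and (2) applies.

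Suppose they do not. Let $X$ be uniform on the binary vectors reachable from $\mathbf 1$, together with all vectors over $\{0,1,\dagger\}$ that contain $\dagger$. Put

$$\mathbf S=X,\qquad K_\ell=\mathbb 1[S_\ell=R],\qquad M=\prod_\ell K_\ell .$$

The map (6), with $J$ the complement of $I$, sends the support of $X$ into itself. So all the assumptions hold. But $M=1$ is possible only in group 1. Define $Y$ in the two ways used in Lemma 5.2.

**From rewriting to reachability.** Take rewriting rules and words $u,v$ of length $d\ge2$, over an alphabet with at least two letters. There are three kinds of coordinates.

- *Letter coordinates* $(i,a)$, for $i\le d$ and each letter $a$. One of these is *occupied* when it equals 0.
- *Rule coordinates* $(i,\rho)$, for $i<d$ and each rule $\rho$. They form a set $\mathcal N$. One of these is *occupied* when it equals 1.
- Two *guards* $\gamma_1,\gamma_2$.

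The *weight* of a vector is the number of occupied letter coordinates plus twice the number of occupied rule coordinates.

The family $\mathcal I$ contains the *local* sets $\{(i,a),(i+1,b),(i,\rho)\}$, for each $i<d$ and each side $ab$ of each rule $\rho$. It also contains

$$I_u=\{(i,u_i):i\le d\}\cup\mathcal N\cup\{\gamma_1,\gamma_2\},\qquad I_v=\{(i,v_i):i\le d\}\cup\mathcal N\cup\{\gamma_2\},$$

and the set $I_*$ of all coordinates except $\gamma_1$.

For a word $z$, write $[z;\gamma_1\gamma_2]$ for the vector with the given guards whose occupied coordinates are exactly the $(i,z_i)$. Local moves preserve the weight and the guards. Starting from $[z;\gamma_1\gamma_2]$, they keep each position covered by exactly one occupied coordinate, where $(i,\rho)$ covers positions $i$ and $i+1$. Read an occupied $(i,\rho)$ as either side of $\rho$. Then local moves connect $[z;\gamma_1\gamma_2]$ to $[z';\gamma_1\gamma_2]$ exactly when $z$ rewrites to $z'$.

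Let $\mathbf 1'$ and $\mathbf 0'$ differ from $\mathbf 1$ and $\mathbf 0$ only at $\gamma_1$. Let $\mathcal C$ and $\mathcal C'$ be the sets of vectors reachable from $\mathbf 1$ and from $\mathbf 1'$ without using $I_*$. A move from ones to zeros on $I_u$ or $I_v$ changes the weight by $d-2|\mathcal N|$ and sets $\gamma_2=0$. Therefore, on $\mathcal C\cup\mathcal C'$, the weight is $2|\mathcal N|$ when $\gamma_2=1$, and it is $d$ when $\gamma_2=0$.

It follows that neither $\mathbf 0$ nor $\mathbf 0'$ lies in $\mathcal C\cup\mathcal C'$. It also follows that the only moves on $I_u$ or $I_v$ within $\mathcal C\cup\mathcal C'$ are

$$\mathbf 1\leftrightarrow[u;00],\qquad \mathbf 1\leftrightarrow[v;10],\qquad \mathbf 1'\leftrightarrow[v;00].$$

Hence $\mathcal C=\mathcal C'$ if and only if $u$ rewrites to $v$.

The only moves on $I_*$ are $\mathbf 1\leftrightarrow\mathbf 0'$ and $\mathbf 1'\leftrightarrow\mathbf 0$. If $\mathcal C=\mathcal C'$, then $\mathbf 1$ reaches $\mathbf 0$ through $\mathbf 1'$.

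Otherwise, consider $\mathcal C$ together with the complements of the vectors in $\mathcal C'$. Of the four vectors $\mathbf 1,\mathbf 1',\mathbf 0,\mathbf 0'$, this set contains exactly $\mathbf 1$ and $\mathbf 0'$. Since moves commute with complementation, the set is closed under all moves. So $\mathbf 1$ does not reach $\mathbf 0$.

Thus $\delta_M$ is identifiable if and only if $u$ rewrites to $v$. The construction takes polynomial time, and Proposition 3.2 completes the proof. ∎
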